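# Bang-bang policies and Greeks of energy contracts with many volume constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider commodity contracts with any number of volume constraints, where only the prices are random. Cen, Bonnans and Christel computed their Greeks by Danskin's theorem. As the optimal policy was not known to be unique, their results hold for almost every parameter and carry no rate. We work in continuous time, with Brownian information and with polyhedral constraints that are constant on finitely many periods. If the cost along each edge of the control polytope has a nonzero drift, we prove that the optimal policy is unique and bang-bang, so that Danskin's formula is exact. Under further assumptions, met by the Black model with piecewise affine price formulae and piecewise analytic curves, we bound the distance from any $\varepsilon$-optimal policy to the optimal one, and hence the error of its Greeks. The bound is a power of $\varepsilon$ for smooth penalties and a negative power of $\log(1/\varepsilon)$ for firm constraints. It extends to $K$ equally spaced exercise dates, with $\varepsilon+O(1/K)$ in place of $\varepsilon$.

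**Key-words:** sensitivity, Danskin theorem, bang-bang principle, swing option, stochastic programming

## 1 Motivation

Let $W$ be a $d$-dimensional Brownian motion on $[0,1]$ with completed filtration $(\mathcal F_t)$, and let $\mu=dt\otimes d\mathbf P$. The horizon is divided into finitely many intervals $[T_i,T_{i+1})$, called *periods*. The nonempty polytope $U_t\subset\mathbb R^n$ and the matrix $A_t\in\mathbb R^{m\times n}$ are deterministic and constant on each period. A *policy* is a progressive process with $u_t\in U_t$. The contract problem is

$$
v(c)=\min_u f(c,u),\qquad f(c,u)=\mathbb E\Big[\int_0^1c_t\cdot u_t\,dt+g(x_1)\Big],\qquad x_t=\int_0^tA_su_s\,ds. \tag{1}
$$

The unit cost $c$ is progressive, with $\mathbb E\sup_t|c_t|^2<\infty$. The final cost is $g=g_0+\chi_{\mathfrak X}$, where $g_0$ is finite and convex, and $\chi_{\mathfrak X}$ equals $0$ on a polyhedron $\mathfrak X$ and $+\infty$ elsewhere. We assume that some policy reaches $\mathfrak X$. The minimum is then attained, by weak compactness, for every progressive cost in $L^2(\mu)$.

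The case $g_0=0$ is that of *firm constraints*. We speak of a *smooth penalty* when $\mathfrak X=\mathbb R^m$ and $\nabla g_0$ is Lipschitz. Swing options and supply portfolios with monthly and annual quantity clauses are of this form.

Cen, Bonnans and Christel [8] studied (1) with finitely many exercise dates. They estimate the derivative of the value with respect to a price parameter $\theta$ by $\mathbb E\int\partial_\theta c\cdot u\,dt$, where $u$ is the policy already computed for pricing. However, Danskin's theorem involves all optimal policies, whereas an algorithm returns one nearly optimal policy. The estimate is justified in [8] for almost every $\theta$. This does not tell a trader whether it is correct at the calibrated parameter, or how suboptimality affects it.

Both questions are about ties: how long can the holder remain almost indifferent between two decisions? For deterministic linear systems, Pontryagin's general position condition excludes ties [12]. The results that we know for contracts concern a single volume. Bardou, Bouthemy and Pagès [1] obtain a bang-bang solution in discrete time when the volume bounds are integers. Barrera-Esteve et al. [3] assume that ties along the optimal policy have probability zero. In continuous time, Basei, Cesaroni and Vargiolu [4] give a candidate bang-bang policy, and Bender and Dokuchaev [6] characterize optimal policies up to their values on the tie set. For Bermudan options, Belomestny [5] derives fast rates from an assumed bound on the probability of near ties.

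We prove such bounds from a condition on the data, in any dimension: the cost along each edge of $U_t$ should have a nonzero drift. Under this condition, stated as (H1) below, the optimal policy is unique and bang-bang, and $v$ is differentiable (Theorem 4.2 and Corollary 4.3). Under the additional regularity assumption (H2), every $\varepsilon$-optimal policy satisfies

$$
\|u-u^*\|_{L^2(\mu)}\le C\varepsilon^{a}\ \text{ for a smooth penalty},\qquad \|u-u^*\|_{L^2(\mu)}\le C\big(\log\tfrac1\varepsilon\big)^{-a}\ \text{ in general}
$$

(Theorem 4.6). The exponent $a>0$ does not depend on $m$ or $n$. Corollary 4.8 transfers these bounds to finitely many dates.

The difficulty is that the multiplier is a martingale with no known regularity, and a drift does not by itself prevent a process from staying at zero. Proposition 4.1 shows that a process which stays near zero against its drift must depend strongly on the fine details of the Brownian path. Convex duality then provides multipliers which do not.

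The proof compares two copies of the process that share the values of $W$ on a grid. Hefter and Jentzen [9] used such a resampling to prove lower bounds for the approximation of squared Bessel processes. The idea that two copies separate at their common zeros comes from Tsirelson [14] and Barlow et al. [2]. Warren [15] showed in this spirit that sticky Brownian motion cannot be built from a Brownian motion. Proposition 4.1 is a quantitative statement in this line, and also an analogue of Norris's lemma [11] for measurable sets of times.

Section 2 reviews duality and section 3 presents the price model. Section 4 contains the main results. Section 5 discusses examples and limitations.

## 2 A review of duality

We write $\|\cdot\|_p$ for the norms of $L^p(\mu)$ and $L^p(\mathbf P)$, and $\langle c,u\rangle=\mathbb E\int_0^1c\cdot u\,dt$. Let $R$ bound $|u|$ on all the $U_t$. Unless otherwise stated, constants $C$ depend only on the contract and the price model, and may change from line to line. A policy is *$\varepsilon$-optimal* if $f(c,u)\le v(c)+\varepsilon$.

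### 2.1 Restoring feasibility

**Lemma 2.1.** *For every policy $u$ there is a policy $\tilde u$ with final state in $\mathfrak X$, such that $\tilde u_t$ is a function of $(u_s)_{s\le t}$ and, along every path,*
$$\int_0^1|u_t-\tilde u_t|\,dt\le C\operatorname{dist}(x_1,\mathfrak X).$$

*Proof.* The states from which $\mathfrak X$ can be reached form the polyhedron $D_t=\mathfrak X-\int_t^1A_sU_s\,ds$. Its support function is
$$\sigma_{\mathfrak X}(p)-\int_t^1\min_{w\in U_s}p\cdot A_sw\,ds .$$
This function is linear on each cone of a finite polyhedral subdivision of $\operatorname{dom}\sigma_{\mathfrak X}$ that does not depend on $t$. Let $p_1,\dots,p_q$ generate these cones, and put
$$\ell_i(t,w)=p_i\cdot A_tw-\min_{w'\in U_t}p_i\cdot A_tw'\ge0 .$$
There are then constants $\beta_i\ge0$ such that $x_t\in D_t$ if and only if $\int_0^t\ell_i(s,u_s)\,ds\le\beta_i$ for all $i$.

We construct $\tilde u$ forward in time. Let $I(t)$ be the set of $i$ such that $\int_0^t\ell_i(s,\tilde u_s)\,ds=\beta_i$. Let $\tilde u_t$ be the projection of $u_t$ on
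$$\{w\in U_t:\ \ell_i(t,w)=0\text{ for }i\in I(t)\}.$$
The set $I(t)$ increases at most $q$ times. At each such time the state belongs to $D_t$, so a feasible continuation exists and these faces are nonempty afterwards. No bound $\beta_i$ is ever exceeded, hence the final state is in $D_1=\mathfrak X$.

Hoffman's error bound [10] gives $|u_t-\tilde u_t|\le C\sum_{i\in I(t)}\ell_i(t,u_t)$. Put $\varrho=\operatorname{dist}(x_1,\mathfrak X)$ and $E(t)=\int_0^t|u-\tilde u|\,ds$. We have $\int_0^1\ell_i(s,u_s)\,ds\le\beta_i+C\varrho$. If $i\in I(t)$, it follows that
$$\int_t^1\ell_i(s,u_s)\,ds\le C(\varrho+E(t)).$$
So $E(t')\le C(\varrho+E(t))$ whenever $I$ is constant on $[t,t')$. We conclude by applying this at most $q+1$ times. $\square$

### 2.2 Multipliers

For $\Lambda\in L^2(\mathbf P;\mathbb R^m)$, put $\Lambda_t=\mathbb E[\Lambda|\mathcal F_t]$ and
$$
Y^\Lambda_t=c_t+A_t^\top\Lambda_t,\qquad H_t(y)=\min_{w\in U_t}y\cdot w,\qquad J(\Lambda)=\mathbb E\Big[\int_0^1H_t(Y^\Lambda_t)\,dt-g^*(\Lambda)\Big].
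$$
This is the usual martingale dual; see [6] for one volume. The function $J$ is concave and weakly upper semicontinuous. Fenchel's inequality gives, for every policy,

$$
f(c,u)-J(\Lambda)\ge\mathbb E\int_0^1\big(Y^\Lambda_t\cdot u_t-H_t(Y_t^\Lambda)\big)\,dt\ge0. \tag{2}
$$

**Lemma 2.2.** *There exists $\Lambda^*\in L^2$ with $J(\Lambda^*)=v(c)$.*

*Proof.* The subgradients of $g_0$ are bounded on the compact set of reachable states. Hence Lemma 2.1 gives, with $\Theta=C(1+\sup_t|c_t|)$,
$$
\int_0^1 c\cdot\tilde u\,dt+g(\tilde x_1)\le\int_0^1 c\cdot u\,dt+\inf_y\{g(y)+\Theta|x_1-y|\}.
$$
The infimum equals $\max_{|p|\le\Theta}\{p\cdot x_1-g^*(p)\}$. Therefore
$$v(c)\le\inf_u\sup_{|\Lambda|\le\Theta}\big(\langle c,u\rangle+\mathbb E[\Lambda\cdot x_1-g^*(\Lambda)]\big).$$
Both variables range over weakly compact convex sets. By the minimax theorem [13], the right-hand side is $\max_{|\Lambda|\le\Theta}J(\Lambda)$. The reverse inequality is (2). $\square$

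An *edge* of $U_t$ is a unit vector parallel to a one-dimensional face. Let $z^\Lambda_t$ be the first vertex, in a fixed order, that minimizes $Y_t^\Lambda\cdot w$ on $U_t$. We measure near ties by
$$G_\Lambda(\eta)=\mu\{|Y_t^\Lambda\cdot e|\le\eta\text{ for some edge }e\text{ of }U_t\}.$$

**Lemma 2.3.** *If $u$ is $\varepsilon$-optimal and $J(\Lambda)\ge v(c)-\varepsilon'$, then for every $\eta>0$,*
$$\|u-z^\Lambda\|_1\le(\varepsilon+\varepsilon')/\eta+2R\,G_\Lambda(\eta).$$

*Proof.* The vector $u_t-z^\Lambda_t$ is a nonnegative combination of the edges leaving $z^\Lambda_t$. Its coefficients sum to at least $|u_t-z^\Lambda_t|$. Outside the set defining $G_\Lambda(\eta)$, these edges satisfy $Y^\Lambda_t\cdot e>\eta$. The integrand in (2) is then at least $\eta|u_t-z^\Lambda_t|$. $\square$

## 3 Price model

By an *Itô process* we mean $Y_t=M_t+\int_0^tb_s\,ds$, where $M$ is a martingale and $b\in L^1(\mu)$ is progressive. We call $b$ the drift.

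**(H1)** For each period $I$ and each edge $e$ on that period, there are finitely many Itô processes $P^j$, with drifts $b^j$, such that the following holds $\mu$-a.e. on $I\times\Omega$: the margin $c_t\cdot e$ is one of the $P^j_t$, and every $b^j_t$ is nonzero.

Several processes $P^j$ are allowed so that price formulae may have kinks. No Markov property is required here. For the rates we need more.

**(H2)** In addition, there are $\kappa>0$ and a nondecreasing $V:[0,1]\to\mathbb R$ such that:

- (a) $c_t$, $P^j_t$ and $b^j_t$ are functions of $(t,W_t)$;
- (b) for $s<t$, we have $\mathbb E|b^j_t-b^j_s|\le C\sqrt{t-s}$ and $\mathbb E\big|\mathbb E[c_t|\mathcal F_s]-c_s\big|\le V(t)-V(s)$;
- (c) $\mu\{t\in I,\ |b^j_t|\le\beta\}\le C\beta^\kappa$ for all $\beta>0$.

We now check these assumptions in the Black model used in [8]. Let $B=\rho^{1/2}W$, with $\rho$ a positive definite correlation matrix, and let $\sigma^i>0$. Set

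$$
S^i_t=e^{\sigma^iB^i_t-(\sigma^i)^2t/2},\qquad \xi^i_t=F^i(t)S^i_t,\qquad c_t=e^{-rt}\big(\varphi(\xi_t)-k(t)\big). \tag{3}
$$

The price formula $\varphi$ is continuous and piecewise affine, with finitely many pieces. On each period, the forward curves $F^i>0$ and the strikes $k$ extend analytically to a neighbourhood of its closure. Given a period, an edge and an affine piece of $\varphi$, the margin has the form

$$
P_t=a_0(t)+\sum_{i=1}^da_i(t)S_t^i . \tag{4}
$$

**Lemma 3.1.** *In the model (3), suppose that none of the vectors $a=(a_0,\dots,a_d)$ in (4) is constant on its period. Then (H1) and (H2) hold, for all such $\sigma$ and $\rho$.*

*Proof.* Extend $a$ to a $C^2$ function on $[0,1]$. The drift of (4) is $b_t=a'(t)\cdot(1,S_t)$. This gives (a) and the first part of (b).

For a unit vector $\nu\in\mathbb R^{d+1}$ and small $y>0$, we claim that
$$\mathbf P(|\nu\cdot(1,S_t)|\le y)\le C\sqrt{y/t}.$$
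If $|\nu_i|\ge\sqrt y$ for some $i\ge1$, condition on the other coordinates of $S_t$. The conditional density of $S^i_t$ is lognormal, and its supremum has mean at most $C/\sqrt t$. Otherwise $|\nu_0|\ge1/2$, the event forces $\sqrt y\sum_iS^i_t\ge1/4$, and Markov's inequality applies.

The zeros of $a'$ in the closed period are finitely many and of finite order. So $|a'|\ge\sqrt\beta$ outside a set of times whose measure is bounded by a constant times a positive power of $\beta$. Taking $y=\sqrt\beta$ proves (c), and hence (H1).

Up to a deterministic function of bounded variation, each component of $c$ is a difference of processes $\chi_t=e^{-rt}\psi(\xi_t)$ with $\psi$ convex and Lipschitz. By Jensen's inequality,
$$\mathbb E[\chi_t|\mathcal F_s]-\chi_s\ge-C(1+|S_s|)\big(t-s+|F(t)-F(s)|\big).$$
The $L^1$ norm of the left-hand side is therefore at most the increment of $\mathbb E\chi_t+C(t+\operatorname{Var}_{[0,t]}F)$. This proves the second part of (b). $\square$

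**Remark 3.2.** Let $\theta$ collect $\sigma$, $\rho$ and the coordinates of $F$ in a finite-dimensional space of such curves. The map $\theta\mapsto c(\theta)\in L^2(\mu)$ is differentiable, by dominated convergence. Indeed, $\varphi$ is Lipschitz and is almost surely differentiable at $\xi_t$ for $t>0$.

## 4 Sensitivity analysis

A *grid* $\pi$ is a finite subset of $[0,1]$ containing $0$ and $1$, with mesh $|\pi|$. We write $\mathbb E_\pi$ for the conditional expectation given $(W_t)_{t\in\pi}$.

### 4.1 Time spent near zero by an Itô process

For a real Itô process $Y$ with drift $b$, put
$$
\Delta(\tau)=\sup_{|\pi|\le\tau}\big(\|Y_1-\mathbb E_\pi Y_1\|_1+\|b-\mathbb E_\pi b\|_1\big)+\sup_{h\le\tau}\mathbb E\int_0^{1-h}|b_{t+h}-b_t|\,dt .
$$
We always have $\Delta(\tau)\to0$ as $\tau\to0$. For the first supremum, approximate $Y_1$ and each $b_t$ by bounded Lipschitz functionals of the path, and replace $W$ by its linear interpolation. The second tends to zero by continuity of translations in $L^1$.

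**Proposition 4.1.** *There are $\alpha\in(0,1]$ and $C$, depending only on $d$, with the following property. Let $L=1+\|Y_1\|_1+\|b\|_1$. For all $\eta\ge0$ and $\beta,\tau\in(0,1)$,*

$$
\mu\{|Y|\le\eta,\ |b|\ge\beta\}\le C\Big(\frac{L^2\delta}{\beta^3}\Big)^{\alpha},\qquad \delta:=\Delta(\tau)+\tau+\frac\eta\tau . \tag{5}
$$

*Proof.* Let $Z$ be the set on the left, $\gamma=\mu(Z)$ and $p=\gamma^2/32$. We may assume $\delta\le1$ and $\tau\le\gamma/2$, since (5) is otherwise immediate.

*Step 1: points of $Z$ followed by many others.* For $s\le1-\tau$, let
$$\rho_s=\frac1\tau\,\mathbb E\Big[\int_s^{s+\tau}1_Z\,dt\,\Big|\,\mathcal F_s\Big],\qquad B_s=\{\omega:\ (s,\omega)\in Z,\ \rho_s\ge p\}.$$
Divide $[0,1-\tau]$ into equal intervals of length between $\tau/2$ and $\tau$. Counting pairs of points of $Z$ in the same interval, and using the Cauchy–Schwarz inequality, we get
$$\mathbb E\int_0^{1-\tau}1_Z\,\rho_s\,ds\ge(\gamma-\tau)^2/4\ge2p .$$
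As $\rho_s\le1$, it follows that $\int\mathbf P(B_s)\,ds\ge p$. Hence

$$
\int_0^{1-\tau}\mathbf P(B_s)^2\,ds\ge p^2. \tag{6}
$$

*Step 2: two copies.* Fix an offset $o\in[0,\tau)$, and let $\pi$ consist of $0$, $1$ and the points of $o+\tau\mathbb Z$ between them. Let $W'$ agree with $W$ on $\pi$ and have independent Brownian bridges in between. A prime denotes the same functional evaluated on $W'$.

For $s\in\pi$, let $\mathcal H_s=\mathcal F_s\vee\mathcal F'_s$. The increments of $(W,W')$ after $s$ are independent of $\mathcal H_s$. So $M$ and $M'$ are both martingales for $(\mathcal H_s)_{s\in\pi}$. Put $E_s=B_s\cap B_s'$. Conditional independence gives

$$
\mathbf P(E_s)=\mathbb E\big[(\mathbb E_\pi1_{B_s})^2\big]\ge\mathbf P(B_s)^2. \tag{7}
$$

Let $D=Y-Y'$. Along $\pi$, the process $|D_s|+\int_0^s|b-b'|\,dt$ is a nonnegative submartingale with final mean at most $2\Delta(\tau)$. Its conditional increments are nonnegative, and $|D_s|\le2\eta$ on $E_s$. Summing over $s\in o+\tau\mathbb Z$ with $0\le s\le1-\tau$, we obtain

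$$
\sum_s\mathbb E\big[1_{E_s}|D_{s+\tau}|\big]\le2\Delta(\tau)+2\eta/\tau . \tag{8}
$$

The same argument applied to $|Y'_s|+\int_0^s|b'|\,dt$ gives

$$
\sum_s\mathbb E\big[1_{E_s}|Y'_{s+\tau}|\big]\le L-1+\eta/\tau\le L. \tag{9}
$$

*Step 3: choice of one interval.* Each $s\le1-\tau$ belongs to the grid of offset $s \bmod\tau$. With that grid, define
$$
d_s=\frac1\tau\,\mathbb E\Big[|D_{s+\tau}|+\int_s^{s+\tau}|b_t-b_s|\,dt\,\Big|\,\mathcal H_s\Big],\qquad l_s=\frac1\tau\,\mathbb E\big[|Y'_{s+\tau}|\,\big|\,\mathcal H_s\big].
$$
Averaging (8) and (9) over the offset yields
$$\int\mathbb E[1_{E_s}d_s]\,ds\le3\delta,\qquad \int\mathbb E[1_{E_s}l_s]\,ds\le L.$$
By (6) and (7), $\int\mathbf P(E_s)\,ds\ge p^2$. Markov's inequality thus gives a set of pairs $(s,\omega)$ of positive measure on which

$$
\omega\in E_s,\qquad d_s\le9\delta/p^2,\qquad l_s\le3L/p^2. \tag{10}
$$

Fix such an $s$, and work conditionally on $\mathcal H_s$ at a point where (10) holds. In particular $b_s$ is now a constant, with $|b_s|\ge\beta$.

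*Step 4: reduction to the heat equation.* Let $\psi_0=\mathbb E[Y'_{s+\tau}|\mathcal H_s\vee\mathcal F_{s+\tau}]$. Since the two bridges on $[s,s+\tau]$ are independent, $\psi_0$ is a function of $W_{s+\tau}-W_s$ alone. By Jensen's inequality, the conditional $L^1$ norms of $\psi_0$ and $Y_{s+\tau}-\psi_0$ are at most those of $Y'_{s+\tau}$ and $D_{s+\tau}$ respectively.

For $t\in[s,s+\tau]$, the variable $Y_t$ is the conditional expectation of $Y_{s+\tau}-\int_t^{s+\tau}b$ given $\mathcal H_s\vee\mathcal F_t$. Hence
$$
Y_t=\mathbb E[\psi_0|\mathcal H_s\vee\mathcal F_t]-b_s(s+\tau-t)+r_t,\qquad \mathbb E\big[|r_t|\,\big|\,\mathcal H_s\big]\le\tau d_s .
$$
Divide by $\tau b_s$ and rescale the interval to $[0,1]$. The first two terms become the function $\Phi$ of Lemma A.1, evaluated along a standard Brownian motion. Its terminal datum $\psi=\psi_0/(\tau b_s)-1$ has $L^1$ norm at most $4L/(\beta p^2)$.

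As $\rho_s\ge p$, the rescaled set $Z$ has measure at least $p$. Outside a set of measure $p/2$ we have $|r_t|\le2\tau d_s/p$. Consequently $|\Phi|\le19\delta/(\beta p^3)$ on a set of measure at least $p/2$. Lemma A.1 gives
$$p\le C\big(L^2\delta\,\beta^{-3}p^{-7}\big)^{\alpha_0}.$$
This is (5) with $\alpha=1/(14+2/\alpha_0)$. $\square$

### 4.2 The bang-bang principle and Danskin's formula

**Theorem 4.2.** *Under (H1), problem (1) has a unique optimal policy $u^*$, and $u_t^*$ is a vertex of $U_t$ $\mu$-almost everywhere. Moreover,*
$$\omega(\varepsilon):=\sup\{\|u-u^*\|_2:\ u\text{ is }\varepsilon\text{-optimal}\}$$
*tends to $0$ with $\varepsilon$.*

*Proof.* Fix a period $I$, with matrix $A$, and an edge $e$. On $I\times\Omega$, the process $Y^{\Lambda^*}\cdot e$ coincides at almost every point with one of the Itô processes $P^j_t+\Lambda^*_t\cdot Ae$, whose drift is $b^j$. Apply (5) to each of them with $\eta=0$, and let $\tau\to0$, then $\beta\to0$. By (H1) we get $G_{\Lambda^*}(0)=0$, so $G_{\Lambda^*}(\eta)\to0$ as $\eta\to0$.

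Lemma 2.3 with $\varepsilon=\varepsilon'=0$ shows that every optimal policy equals $z^{\Lambda^*}$. Taking $\eta=\sqrt\varepsilon$ in the same lemma gives the last claim, since $\|u-u^*\|_2^2\le2R\|u-u^*\|_1$. $\square$

**Corollary 4.3.** *If $c$ satisfies (H1), then for every progressive $\dot c\in L^2(\mu)$,*

$$
|v(c+\dot c)-v(c)-\langle\dot c,u^*\rangle|\le\|\dot c\|_2\;\omega(2R\|\dot c\|_1). \tag{11}
$$

*Thus $v$ is Fréchet differentiable at $c$. In the Black model, at every parameter satisfying the condition of Lemma 3.1,*
$$\partial_\theta v=\mathbb E\int_0^1\partial_\theta c_t\cdot u^*_t\,dt .$$

*Proof.* Let $u$ be optimal for $c+\dot c$. It is $2R\|\dot c\|_1$-optimal for $c$, and
$$\langle\dot c,u\rangle\le v(c+\dot c)-v(c)\le\langle\dot c,u^*\rangle .$$
This proves (11). The last claim follows from Remark 3.2 and the chain rule. $\square$

The perturbed cost $c+\dot c$ need not satisfy (H1).

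### 4.3 Error bounds

In the rest of section 4 we assume (H1) and (H2). We first show that a multiplier loses little when it is averaged over the Brownian bridges.

**Lemma 4.4.** *There is $C_1\ge1$ such that, if $\|\Lambda\|_2\le\|\Lambda^*\|_2$ and $\pi$ is a grid, then*
$$J(\mathbb E_\pi\Lambda)\ge J(\Lambda)-C_1|\pi| .$$
*For a smooth penalty, we also have $\|\Lambda^*-\mathbb E_\pi\Lambda^*\|_2^2\le C|\pi|$.*

*Proof.* Put $\bar\Lambda=\mathbb E_\pi\Lambda$ and $\phi_\Lambda(t)=\mathbb EH_t(Y_t^\Lambda)$. The function $H_t$ is concave and $R$-Lipschitz. By Jensen's inequality and (H2)(b), $\phi_\Lambda-RV$ is nonincreasing on each period. Since $|\phi_\Lambda|\le C$, the total variation of $\phi_\Lambda$ is at most $C$. So its integral differs from its left Riemann sum on $\pi$ by at most $C|\pi|$. The same holds for $\phi_{\bar\Lambda}$.

For $t\in\pi$, the operators $\mathbb E_\pi$ and $\mathbb E[\cdot|\mathcal F_t]$ commute, and $\mathbb E_\pi c_t=c_t$. Thus $Y_t^{\bar\Lambda}=\mathbb E_\pi Y_t^\Lambda$, and concavity gives $\phi_{\bar\Lambda}(t)\ge\phi_\Lambda(t)$. Finally, $\mathbb Eg^*(\bar\Lambda)\le\mathbb Eg^*(\Lambda)$. This proves the first claim.

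If $\nabla g$ is $L_g$-Lipschitz, then $g^*$ is $1/L_g$-strongly convex. The last inequality then improves by $\|\Lambda-\bar\Lambda\|_2^2/(2L_g)$. Take $\Lambda=\Lambda^*$ and use $J(\bar\Lambda)\le J(\Lambda^*)$. $\square$

**Lemma 4.5.** *Let $\|\Lambda\|_2\le\|\Lambda^*\|_2$, and suppose that $\|\Lambda-\mathbb E_\pi\Lambda\|_2\le\zeta$ for all grids of mesh at most $\tau$. Then*
$$G_\Lambda(\eta)\le C\big(\zeta+\sqrt\tau+\eta/\tau\big)^{a_1},\qquad a_1=\min(\kappa/6,\alpha/2).$$

*Proof.* Let $\delta_1=\zeta+\sqrt\tau+\eta/\tau$. We may assume $\delta_1<1$. Consider $Y_t=P^j_t+\Lambda_t\cdot Ae$. By (H2)(a), $P_1^j$ and the values of $b^j$ at grid times are unchanged by $\mathbb E_\pi$. With (H2)(b), this gives $\Delta(\tau)\le C(\zeta+\sqrt\tau)$.

Apply (5) and (H2)(c), and sum over periods, edges and $j$. We obtain $G_\Lambda(\eta)\le C\beta^\kappa+C(\delta_1/\beta^3)^\alpha$. Take $\beta=\delta_1^{1/6}$. $\square$

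**Theorem 4.6.** *Under (H1) and (H2), there is $a>0$, depending only on $d$ and $\kappa$, such that for $0<\varepsilon\le1/2$:*

*(i) for a smooth penalty, $\omega(\varepsilon)\le C\varepsilon^a$;*

*(ii) for every final cost allowed in (1), including firm constraints, $\omega(\varepsilon)\le C(\log(1/\varepsilon))^{-a}$.*

*Proof.* We may assume that $\varepsilon$ is small. Let $u$ be $\varepsilon$-optimal.

(i) Take $\Lambda=\Lambda^*$, $\eta=\varepsilon^{1/2}$ and $\tau=\varepsilon^{1/4}$. By Lemma 4.4, Lemma 4.5 applies with $\zeta=C\sqrt\tau$. Lemma 2.3 gives
$$\|u-u^*\|_1\le\varepsilon^{1/2}+C\varepsilon^{a_1/8}.$$

(ii) We replace $\Lambda^*$ by a nearly optimal multiplier of least norm. The function
$$N(s)=\min\{\|\Lambda\|_2^2:\ J(\Lambda)\ge v(c)-s\}$$
is nonincreasing and lies between $0$ and $\|\Lambda^*\|_2^2$. Put
$$\ell=\log(1/\varepsilon),\qquad q=\lfloor\ell/(2\log\ell)\rfloor,\qquad \varepsilon_i=\varepsilon\ell^i ,$$
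so that $\varepsilon_q\le\sqrt\varepsilon$. There is $i<q$ with $N(\varepsilon_i)-N(\varepsilon_{i+1})\le C/q$. Let $\Lambda$ attain $N(\varepsilon_i)$, and set
$$\tau=(\varepsilon_{i+1}-\varepsilon_i)/C_1,\qquad \eta=\varepsilon_i\sqrt\ell .$$
If $|\pi|\le\tau$, Lemma 4.4 gives $J(\mathbb E_\pi\Lambda)\ge v(c)-\varepsilon_{i+1}$. Therefore
$$\|\Lambda-\mathbb E_\pi\Lambda\|_2^2=\|\Lambda\|_2^2-\|\mathbb E_\pi\Lambda\|_2^2\le N(\varepsilon_i)-N(\varepsilon_{i+1})\le C/q .$$
Lemma 4.5 now applies with $\zeta+\sqrt\tau+\eta/\tau\le C\ell^{-1/3}$. Lemma 2.3 gives
$$\|u-z^\Lambda\|_1\le2\ell^{-1/2}+C\ell^{-a_1/3}.$$
The same bound holds for $u^*$. Hence $\|u-u^*\|_1\le C\ell^{-a_1/3}$.

Passing from $L^1$ to $L^2$ halves the exponents, so $a=a_1/16$ works in both cases. $\square$

### 4.4 Convergence of sensitivity estimates

We return to finitely many dates. Let $\pi=\{t_0<\dots<t_K\}$ be a grid of mesh $h$ that contains the ends of the periods. A *$K$-date policy* is constant on each $[t_k,t_{k+1})$, with a value depending on $W_{t_0},\dots,W_{t_k}$. For a process $c$, let $c^K_t=c_{t_k}$ on $[t_k,t_{k+1})$. The $K$-date problem minimizes $f(c^K,u)$ over these policies, and we call its value $v_K$. With firm constraints, it is problem (2) of [8] for data that are constant on the periods.

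**Lemma 4.7.** *An $\varepsilon$-optimal policy of the $K$-date problem is $(\varepsilon+Ch)$-optimal for (1).*

*Proof.* If $u_t$ is $\mathcal F_{t_k}$-measurable on each $[t_k,t_{k+1})$, then (H2)(b) gives

$$
|\langle c-c^K,u\rangle|\le Ch. \tag{12}
$$

It therefore suffices to show that $v_K\le v(c)+Ch$.

Delay $u^*$ by $h$ within each period, using a fixed point of $U_t$ during the first $h$ units of time. The final state moves by at most $Ch$. By (H2)(b), the expected running cost also changes by at most $Ch$.

Now apply Lemma 2.1. The resulting policy $\tilde u$ satisfies $f(c,\tilde u)\le v(c)+Ch$, and $\tilde u_t$ is $\mathcal F_{(t-h)^+}$-measurable. By (12), $f(c^K,\tilde u)\le v(c)+Ch$.

Finally, average $\tilde u$ over each $[t_k,t_{k+1})$ and apply $\mathbb E_\pi$. This gives a $K$-date policy. Its running cost under $c^K$ is unchanged, and its expected final cost does not increase, by convexity. $\square$

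**Corollary 4.8.** *Assume (H1) and (H2), and let $u$ be any $\varepsilon$-optimal policy of the $K$-date problem. Its mean distance to the vertices of $U_t$ is at most $\omega(\varepsilon+Ch)$. For $\dot c=\partial_\theta c\in L^2(\mu)$, its Danskin estimate satisfies*
$$
\big|\langle\dot c^{\,K},u\rangle-\partial_\theta v\big|\le R\,\|\dot c^{\,K}-\dot c\|_1+\|\dot c\|_2\;\omega(\varepsilon+Ch),
$$
*where $\omega$ obeys the bounds of Theorem 4.6.*

*Proof.* By Lemma 4.7, $\|u-u^*\|_2\le\omega(\varepsilon+Ch)$. Use Theorem 4.2, Corollary 4.3 and the Cauchy–Schwarz inequality. $\square$

The first term is a sampling error that does not involve the constraints. The second depends on the policy only through its suboptimality. It covers, for instance, any feasible policy produced by quantization and dual dynamic programming, with $\varepsilon$ measured under the unquantized price law.

## 5 Examples and limitations

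### 5.1 Swing option and commodity portfolio

The swing option of [8] has $c_t=\xi_t-F(t)$ with $F(t)=1+0.2\sin2\pi t$. In (4) we have $a=(-F,F)$, which is not constant. Our results apply for every positive volatility and all feasible volume bounds, whether integer or not.

For a portfolio with monthly forward prices and strikes, and an interest rate $r\ne0$, the vector $a$ is $e^{-rt}$ times a constant vector on each month. The condition of Lemma 3.1 then says only that no affine piece of a margin vanishes identically. This does not depend on the levels of the forward curves. When it holds, the continuous-time value is differentiable on the whole parameter set.

### 5.2 Role of the assumptions

In the following examples $U_t=[0,1]$.

*Zero drift.* Take $A=1$, $g=\chi_{\{1/2\}}$ and $c_t=F(t)S_t$, where $F$ equals $F_1$ on the first half of the horizon and $F_2$ on the second. The cost is $\mathbb E[S_1\int Fu\,dt]$. So $v=\min(F_1,F_2)/2$, which has a kink.

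*Time-dependent constraints.* If $A_t=c_t=1+t$ and $g=\chi_{\{1\}}$, all feasible policies are optimal although the drift is $1$.

*Non-Brownian information.* Add to the filtration an independent exponential time $\vartheta$ of mean $1$, and let $g=0$ and $c_t=e^t1_{t\ge\vartheta}$. Then $c$ is a martingale plus $\int_0^te^s\,ds$. Yet every decision before $\vartheta$ is optimal.

*Second derivatives.* The cost $c_t=|W^1_t|^2$ with $g=0$ satisfies (H1) and (H2). For small $\theta>0$, $v(c-\theta)$ is of order $-\theta^{3/2}$. So the Greeks need not be Lipschitz.

### 5.3 What is not proved

The exponent $a$ is small and has not been optimized, and the constants depend on the contract. We do not know whether a power of $\varepsilon$ holds under firm constraints. Corollary 4.8 is asymptotic in the number of dates, and does not assert differentiability of $v_K$ for fixed $K$. Storage bounds monitored at finitely many dates fit into (1) by enlarging the state, but continuously monitored bounds are not covered.

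## A Appendix – A sublevel estimate for the heat equation

The argument is of van der Corput type; see [7]. All constants here depend only on $d$.

**Lemma A.1.** *There is $\alpha_0>0$ with the following property. Let $Q\ge1$, $\mathbb E|\psi(W_1)|\le Q$ and $\Phi(t,x)=t+\mathbb E\psi(x+W_{1-t})$ for $0<t<1$. Then, for every $y>0$,*
$$\mu\{|\Phi(t,W_t)|\le y\}\le C(Q^2y)^{\alpha_0}.$$

*Proof.* We may assume $y\le1$. For $0<s<1/4$, let
$$\mathcal P_s=\{(t,x):\ s\le t\le1-s,\ |x|^2\le4t\log(1/s)\}.$$
Since $\mathbb Ee^{|W_t|^2/4t}=2^{d/2}$, we have $\mu\{(t,W_t)\notin\mathcal P_s\}\le Cs$.

We can write $\Phi(t,x)-t=\mathbb E[\psi(W_1)\,k(t,x,W_1)]$, where
$$k(t,x,z)=(1-t)^{-d/2}\exp\Big(\frac{|x|^2}{2t}-\frac{t\,|z-x/t|^2}{2(1-t)}\Big).$$
On $\mathcal P_{s/2}$ we have $e^{|x|^2/2t}\le4/s^2$. So the $x$-derivatives of $k$ of order at most four are bounded there by $Cs^{-q}$, uniformly in $z$, for some $q=q(d)\ge2$. Moreover,

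$$
\partial_t\Phi+\tfrac12\sum_i\partial_i^2\Phi=1. \tag{13}
$$

It follows that the space-time gradients of $\partial_t\Phi$ and $\partial_i^2\Phi$ are bounded by $CQs^{-q}$ on $\mathcal P_{s/2}$.

Cover $\mathcal P_s$ by lattice cubes of side $r=c_0s^q/Q$. For small $c_0=c_0(d)$, these cubes lie in $\mathcal P_{s/2}$. By (13), at the centre of each cube either $\partial_t\Phi\ge1/2$ or $\partial_i^2\Phi\ge1/d$ for some $i$. For small $c_0$, half of this lower bound holds on the whole cube.

On each segment of the cube in the corresponding direction, the set $\{|\Phi|\le y\}$ therefore has length at most $C\sqrt y$. It thus fills a fraction at most $C\sqrt y/r$ of the cube.

The cubes have total volume at most $C(\log(2/s))^{d/2}$, and the density of $W_t$ is at most $s^{-d/2}$ on $\mathcal P_s$. Hence, for some $q'=q'(d)$,
$$\mu\{|\Phi(t,W_t)|\le y\}\le Cs+CQ\sqrt y\,s^{-q'}.$$
Take $s=(Q\sqrt y)^{1/(q'+1)}$ and $\alpha_0=1/(2q'+2)$. If this $s$ is at least $1/4$, the claim is trivial. $\square$
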